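\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Limit of the Neural Network Estimator of the MMSE: Rate--Distortion with Infinitely Divisible Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest empirical square-loss of a two-layer neural network has been proposed as an estimator of the minimum mean-square error (MMSE), with the purpose of certifying privacy. We ask what this quantity estimates once the network is large enough to overfit. For $k$ threshold neurons with unrestricted weights and $n$ samples from a single-index model with $d$ Gaussian noise coordinates, where $d\ll n=O(d^2)$, we find its exact limit. The limit is a distortion-rate function evaluated at the rate $kd\log k/(2n)$. It differs from Shannon's in that the codebook distribution must be infinitely divisible. The reason is a structure theorem: after a negligible amount of information about the input is revealed, the output of every threshold network is approximately infinitely divisible. For a binary attribute with conditional error probability $\pi$, the estimator tends to zero exactly when the rate is at least $\E[\pi\log(e/\pi)]$, which exceeds the conditional entropy.
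\end{abstract}

\section{Introduction}

When data $X$ is released, the MMSE in estimating a private attribute $Y$ from $X$ measures how well $Y$ remains hidden. Diaz, Kairouz and Sankar \cite{DKS} showed how to bound this quantity from below using samples. Their bound is the smallest empirical square-loss $\mmse_{k,n}(Y|X)$ of a two-layer network of size $k$ on $n$ samples, minus a correction that decreases with $k$.

The choice of $k$ is delicate. The weights of the network are unrestricted, so a large network fits the sample and the bound becomes vacuous. This is pointed out in \cite{DKS}, but the passage from a useful estimator to a useless one is not determined there. We therefore ask: \emph{what does $\mmse_{k,n}(Y|X)$ converge to when the network can fit part of the noise, but not all of it?}

A network describes the labels with a limited number of nats, so one might expect Shannon's distortion-rate function. We show that this expectation is wrong. In high dimension, the network behaves as a source code of rate $R=kd\log k/(2n)$ whose codewords must be drawn from an \emph{infinitely divisible} law. An optimal code uses pairs of neurons to form thin slabs. Each input lies in a Poisson number of slabs, so the output is compound Poisson. Our main task is to prove that no other choice of weights escapes this constraint. The constraint costs at most one nat per sample, and for binary $Y$ we compute exactly the rate at which the limit vanishes. For a fair bit independent of $X$, this rate is $(1+\log2)/2\approx0.847$, whereas the entropy is $\log 2\approx0.693$.

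Section~\ref{sec:setting} introduces the model and Section~\ref{sec:main} states the limit theorem and its consequences. Section~\ref{sec:structure} establishes two structural properties of threshold networks, from which the limit theorem is derived in Section~\ref{sec:proof}. Section~\ref{sec:final} discusses what remains open. Three technical lemmas are proved in the appendices.

\textbf{Related Work.} Welfert \emph{et al.} \cite{WSDS} continue the program of \cite{DKS} and address overfitting through linear models and validation data. Baum \cite{Baum} used thin slabs to fit $n$ binary labels with $O(n/d)$ threshold neurons; see \cite{BELM} for ReLU networks. Counting arguments \cite{BH,MD} rule out overfitting when $kd\log(n/d)=o(n)$. Between these regimes, there are replica predictions for storage capacity \cite{MZ,NO} and rigorous bounds for a fixed number of neurons \cite{MontZhou}. We are not aware of an earlier determination of the limiting square-loss, or of the role of infinite divisibility in it.

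Several of our tools come from elsewhere. Source coding with a prescribed codebook distribution is classical \cite{Lapidoth,DK}. Our upper bound resembles the second moment analysis of sparse regression codes \cite{VJT}, combined with concentration as in \cite{Frieze}. Removing correlations through a cheap Gaussian observation is an idea from stochastic localization \cite{Eldan}. Theorem~\ref{thm:fine} is related to Peres' noise stability theorem \cite{Peres}, which concerns independent inputs. Gaussian and stable limits are well known for networks with \emph{random} weights \cite{Neal}; Theorem~\ref{thm:coarse} holds for all weights.

\textbf{Notation.} Logarithms are natural and $L:=\log k$. We write $|\cdot|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\KL$ for relative entropy. Positive constants $c,C$ may change from line to line and do not depend on $n,d,k$ or on the network. We always take $k$ sufficiently large.

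\section{Problem Setting and Preliminaries}
\label{sec:setting}

\subsection{The Estimator and the Data}

Fix the law of a pair $(S,Y)$, where $S\in\R$ has a density and $Y\in[-1,1]$. Let $X=(S,Z)$, where $Z\sim\mathcal N(0,I_d)$ is independent of $(S,Y)$. Up to a linear change of coordinates, this covers the additive Gaussian mechanism applied to any feature vector supported on a line. The estimator below is invariant under such changes, so the line need not be known.

Let $\mathcal H_k$ be the class of threshold networks
\[
h(s,z)=c_0+\sum_{l=1}^k c_l\one\{w_l\cdot z+a_ls>b_l\}
\]
with arbitrary real parameters. Given i.i.d.\ samples, the estimator of \cite{DKS} is
\[
\mmse_{k,n}(Y|X):=\inf_{h\in\mathcal H_k}\frac1n\sum_{i=1}^n(Y_i-h(X_i))^2 .
\]
Requiring $|w_l|=1$ does not change the infimum, and we do so when proving lower bounds. Any sigmoidal activation approximates the threshold on a finite sample. Hence the threshold gives the largest estimator, and so the best bound in \cite[Thm.~1]{DKS}, among all sigmoidal activations.

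Throughout, $n/d\to\infty$ and $n=O(d^2)$. Except in Corollary~\ref{cor:bounds}, we also assume that
\begin{equation}
\label{eq:regime}
\frac{kd\log k}{2n}\to R\in(0,\infty).
\end{equation}
It follows that $k\to\infty$, $k=o(d)$ and $\log(n/d)\sim\log k$.

\subsection{Infinitely Divisible Codebooks}

Let $\ID$ be the set of infinitely divisible laws on $\R$, including point masses.

\begin{definition}
For $R>0$, let
\begin{equation}
\label{eq:D}
D_{\ID}(R):=\inf\left\{\E(Y-\hat Y)^2:\ \E\,\KL\big(P_{\hat Y|S,Y}\,\big\|\,Q_S\big)\le R\right\},
\end{equation}
where the infimum is over random variables $\hat Y$ and measurable families $(Q_s)_{s\in\R}$ in $\ID$.
\end{definition}

If $Q_s$ is unrestricted, the constraint becomes $I(Y;\hat Y|S)\le R$ and \eqref{eq:D} is Shannon's conditional distortion-rate function $D_{\rm Sh}(R)$. For $\beta>0$, put
\[
\kappa(y,t):=e^{-\beta(y-t)^2},\qquad Q\kappa(y):=\int\kappa(y,t)\,Q(\mathrm dt),\qquad
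\Phi(\beta):=\E\inf_{Q\in\ID}\E\big[-\log Q\kappa(Y)\,\big|\,S\big].
\]
We need two classical results.

\begin{proposition}
\label{prop:classical}
Let $V=\sum_jV_j$ be a finite sum of independent real random variables.
\begin{enumerate}
\item[(a)] (Kolmogorov \cite{Kolmogorov}; see \cite{AZ}.) There is a universal function $\varrho(\epsilon)$, tending to $0$ with $\epsilon$, with the following property. If $\mathbb P(|V_j-v_j|>\epsilon)\le\epsilon$ for all $j$ and some constants $v_j$, then the law of $V$ is within L\'evy distance $\varrho(\epsilon)$ of $\ID$.
\item[(b)] (Esseen \cite{Esseen}.) If $V_j'$ is an independent copy of $V_j$, then
\[
\sup_a\mathbb P(a\le V\le a+1)\le C\Big(\sum_j\E\min\{1,(V_j-V_j')^2\}\Big)^{-1/2}.
\]
For a law in $\ID$ with Gaussian variance $v$ and L\'evy measure $\nu$, the same bound holds with $v+\int\min\{1,x^2\}\,\nu(\mathrm dx)$ in place of the sum.
\end{enumerate}
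\end{proposition}

\subsection{Gaussian Observations}

We use two standard facts about a standard Gaussian vector $\xi$. First, if orthogonal projections satisfy $\sum_j\Pi_j\preceq pI$, then
\begin{equation}
\label{eq:var}
\Var\Big(\sum_j\psi_j(\Pi_j\xi)\Big)\le p\sum_j\Var\big(\psi_j(\Pi_j\xi)\big).
\end{equation}
This follows by expanding in Wiener chaos, since $\sum_j\Pi_j^{\otimes m}\preceq pI$ for all $m\ge1$. Second, if $g,g'$ are jointly Gaussian and standard with correlation $1-a^2$, $a\le1$, then
\begin{equation}
\label{eq:flip}
\mathbb P\big(\one\{g>t\}\ne\one\{g'>t\}\big)\le Cae^{-t^2/2}.
\end{equation}

Let $h$ be a network, $E$ a subspace of dimension at most $2k$ containing its vectors $w_l$, and $T$ an invertible contraction of $E$. We can write
\[
\Pi_EZ=M+T^\top\xi,
\]
where $M$, $\xi$ and $(S,Y)$ are independent and $\xi$ is standard Gaussian in $E$. We call $M$ an \emph{observation} of \emph{cost} $-\log|\det T|$. A \emph{copy} of $h(X)$ is obtained by keeping $(S,M)$ and resampling $\xi$. Given $(S,M)$, the $l$th neuron has the form
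\[
\one\{u_l\cdot\xi>t_l\},\qquad u_l:=Tw_l/|Tw_l|,
\]
where only $t_l$ depends on $(S,M)$.

Realize $\xi=B_1$ for a Brownian motion $B$ in $E$. Revealing $B$ up to time $1-s^2$ amounts to replacing $T$ by $sT$, at an additional cost of at most $2k\log(1/s)$. We call this \emph{level} $s$, and write $\E_s$ for conditional expectation given $S$, $M$ and $(B_\tau)_{\tau\le1-s^2}$.

\section{The Limit of the Estimator}
\label{sec:main}

Our main result, proved in Section~\ref{sec:proof}, is the following.

\begin{theorem}
\label{thm:main}
Under \eqref{eq:regime}, $\mmse_{k,n}(Y|X)$ converges in probability to
\[
D_{\ID}(R)=\sup_{\beta>0}\frac{\Phi(\beta)-R}{\beta}.
\]
\end{theorem}

We first compare this limit with Shannon's function and with the true MMSE.

\begin{corollary}
\label{cor:bounds}
For all $R>0$,
\[
D_{\rm Sh}(R)\le D_{\ID}(R)\le e^{-2R}\,\mmse(Y|X)\qquad\text{and}\qquad D_{\ID}(R+1)\le D_{\rm Sh}(R).
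\]
If $\mmse(Y|X)>0$ and $k\to\infty$, the estimator is consistent if and only if $kd\log k=o(n)$.
\end{corollary}

\begin{proof}
The first inequality is immediate. For the second, let $\eta=\E[Y|S]$, $v=\Var(Y|S)$ and $\theta=e^{-2R}$. Take $Q_S=\mathcal N(\eta,(1-\theta)v)$ and
\[
P_{\hat Y|S,Y}=\mathcal N\big(\eta+(1-\theta)(Y-\eta),\ \theta(1-\theta)v\big).
\]
The rate is at most $R$ and the distortion is $\theta\,\E v$. For the third, note that the compound Poisson law with rate $1$ and jump law $P$ dominates $e^{-1}P$.

The estimator is non-increasing in $k$. If $kd\log k=o(n)$, it is therefore asymptotically at least $D_{\rm Sh}(R)$ for every $R>0$, and $D_{\rm Sh}(0+)=\mmse(Y|X)$ by Pinsker's inequality. The matching upper bound follows by approximating $\eta$ with a step function of $S$. Otherwise, along a subsequence, the estimator is asymptotically at most $e^{-2R}\mmse(Y|X)$ for some $R>0$.
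\end{proof}

For binary attributes we can locate the point at which the privacy guarantee disappears. This requires an extremal property of the Poisson law, proved in Appendix~\ref{app:atoms}.

\begin{lemma}
\label{lem:atoms}
Let $Q_m\in\ID$. Suppose that two intervals, at distance at least $1$ from each other and of length $\epsilon_m\to0$, have $Q_m$-masses converging to $A$ and $B$, where $A\ge B$. Then $A^{1-\pi}B^{\pi}\le e^{-\pi}\pi^{\pi}$ for all $\pi\in(0,1/2]$.
\end{lemma}

\begin{corollary}
\label{cor:binary}
Let $Y\in\{\pm1\}$ and $\pi:=\min_y\mathbb P(Y=y|S)$. Under \eqref{eq:regime}, $\mmse_{k,n}(Y|X)\to0$ in probability if and only if
\[
R\ge R_{\rm c}:=\E\big[\pi\log(e/\pi)\big].
\]
\end{corollary}

\begin{proof}
Let $y_S$ be the more likely label. Take $\hat Y=Y$ and let $Q_S$ be the law of $y_S(1-2N)$ with $N\sim\mathrm{Poisson}(\pi)$. The rate in \eqref{eq:D} is $R_{\rm c}$, which proves sufficiency. Conversely, $Q\kappa(y)\le Q([y-\beta^{-1/3},y+\beta^{-1/3}])+e^{-\beta^{1/3}}$. By Lemma~\ref{lem:atoms}, the infimum in the definition of $\Phi(\beta)$ increases to at least $\pi\log(e/\pi)$ as $\beta\to\infty$. If $R<R_{\rm c}$, monotone convergence gives a $\beta$ with $\Phi(\beta)>R$, so the limit in Theorem~\ref{thm:main} is positive.
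\end{proof}

Unless $Y$ is a function of $X$, we have $R_{\rm c}>H(Y|X)$, because $-(1-\pi)\log(1-\pi)<\pi$ for $\pi>0$. The critical size is then $k\sim 2R_{\rm c}\,n/(d\log(n/d))$.

\section{Two Descriptions of a Threshold Network}
\label{sec:structure}

We attach two observations to each network. The coarse one has negligible cost and makes the output infinitely divisible. The fine one costs about $\frac12k\log k$ and determines the output wherever it is bounded. In this section $\beta$ is fixed and all $o(1)$ terms are uniform over $\mathcal H_k$.

\subsection{Approximate Independence}

Nearly parallel neurons can interact strongly, so we group them together.

\begin{definition}
A partition of at most $k$ unit vectors $u_l$ into blocks $G_j$ is \emph{admissible} if:
\begin{enumerate}
\item[(i)] each block has at most $2L$ vectors and, after changes of sign, diameter at most $L^{-3}$;
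\item[(ii)] $|u_l\pm u_{l'}|\ge L^{-5}$ for vectors in different blocks;
\item[(iii)] $\sum_j\Pi_j\preceq L^4I$, where $\Pi_j$ projects onto the span of $G_j$.
\end{enumerate}
\end{definition}

Let $f_j:=\sum_{l\in G_j}c_l\one\{u_l\cdot\xi>t_l\}$. The next lemma, proved in Appendix~\ref{app:factor}, says that these variables add up as if they were independent. It holds for all weights, and even when the vectors $u_l$ are linearly dependent.

\begin{lemma}
\label{lem:factor}
There is an absolute constant $A_0\ge3$ such that, for every admissible partition, all $c_l,t_l,\theta\in\R$ and all $0<s\le L^{-A_0}$,
\[
\E\Big|\E_se^{\mathrm i\theta\sum_jf_j}-\prod_j\E_se^{\mathrm i\theta f_j}\Big|\le\frac CL .
\]
\end{lemma}

Let $P_s$ be the conditional law of $\sum_jf_j$ at level $s$, and $P_s^\ast$ the convolution of the conditional laws of the $f_j$. Since $\kappa(y,t)$ is a Gaussian average of $e^{\mathrm i\theta(t-y)}$, the lemma gives
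\begin{equation}
\label{eq:conv}
\E\sup_{y\in\R}|P_s\kappa(y)-P^\ast_s\kappa(y)|\le C/L .
\end{equation}

\subsection{The Coarse Description}

Append $k$ independent standard Gaussian coordinates to $Z$, and let $h^\circ$ be obtained from $h$ by replacing $w_l$ with $(w_l,k^{-2}e_l)$. Then $\mathbb P(h^\circ\ne h)=O(1/k)$. The following lemma is proved in Appendix~\ref{app:pin}.

\begin{lemma}
\label{lem:pin}
For every $h\in\mathcal H_k$, there is an observation for $h^\circ$ of cost $O(k)$ whose vectors $u_l$ have an admissible partition.
\end{lemma}

\begin{theorem}
\label{thm:coarse}
For every $h\in\mathcal H_k$, there is an observation $M$ for $h^\circ$ of cost $O(k(\log\log k)^2)$ such that
\[
\E\inf_{Q\in\ID}\ \sup_{y\in\R}\big|\E[\kappa(y,h^\circ)\,|\,S,M]-Q\kappa(y)\big|=o(1).
\]
\end{theorem}

\begin{proof}
Start from the observation of Lemma~\ref{lem:pin}. We look for a level at which either every $f_j$ is almost constant or their sum is widely spread. With $f_j'$ a copy at level $s$, put
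\[
e_j(s):=\E_s\big[1-e^{-(f_j-f_j')^2}\big],\qquad I_s:=\sum_je_j(s).
\]
The quantity $e_j(s)$ is a Gaussian average over $\theta$ of the conditional variance of $e^{\mathrm i\theta f_j}$. For $s'=s/L^2$, this gives $\E_se_j(s')\le e_j(s)$. Also $\E_se_j(s')\le C/L$, by \eqref{eq:flip} and the bound on the block size. Hence $I_s-\E_sI_{s'}\ge\max_je_j(s)-C/L$, and convexity yields
\[
\E e^{-I_{s'}}-\E e^{-I_s}\ge\E\big[e^{-I_s}\max_je_j(s)\big]-C/L .
\]
Sum this over $s=L^{-A_0-2i}$ with $0\le i<\log L$. The left sides add up to at most $1$, so one of these levels satisfies $\E[e^{-I_s}\max_je_j(s)]=o(1)$. Its total cost is $O(k\log^2L)$.

At this level there is a sequence $\epsilon_k\to0$ such that, with probability $1-o(1)$, either $\max_je_j(s)\le\epsilon_k$ or $I_s\ge1/\epsilon_k$. In the first case, Proposition~\ref{prop:classical}(a) puts $P_s^\ast$ within L\'evy distance $o(1)$ of some $Q\in\ID$. Integration by parts then gives $\sup_y|P_s^\ast\kappa-Q\kappa|=o(1)$. In the second case, Proposition~\ref{prop:classical}(b) gives $\sup_yP_s^\ast\kappa=o(1)$, and we take for $Q$ a Gaussian law of large variance. We conclude by \eqref{eq:conv} and the translation invariance of $\ID$.
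\end{proof}

\subsection{The Fine Description}

Observing every neuron to precision about $1/k$ could cost $k\log k$. Half of this suffices.

\begin{theorem}
\label{thm:fine}
Fix $q\in(1,2)$. For every $h\in\mathcal H_k$, there is an observation of cost at most $(1/q+o(1))k\log k$ whose copy $h'$ satisfies $\E|\kappa(Y,h)-\kappa(Y,h')|=o(1)$.
\end{theorem}

\begin{proof}
On $E=\mathrm{span}(w_l)$, minimize
\[
-q\log\det\Sigma+\sum_l\log\big(k^{-2}+w_l^\top\Sigma w_l\big)
\]
over $0\prec\Sigma\preceq I$. A minimizer exists because the objective diverges as $\Sigma$ degenerates. Let $T=\Sigma^{1/2}$ and $r_l=Tw_l$. Comparison with $\Sigma=I$ bounds the cost by $k\log(1+k^2)/(2q)$. For a unit vector $v$, differentiating along $T(I-avv^\top)T$ at $a=0^+$ gives
\[
\sum_l\frac{(r_l\cdot v)^2}{k^{-2}+|r_l|^2}\le q .
\]
Call $l$ \emph{live} if $|r_l|\ge L/k$. The live vectors satisfy $\sum u_lu_l^\top\preceq q(1+L^{-2})I\preceq2I$. Since $q<2$, their inner products are bounded away from $\pm1$, so their partition into singletons is admissible.

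Let $s=L^{-A_0}$. By \eqref{eq:flip}, two copies at level $s$ disagree on some neuron that is not live with probability $O(sL)=o(1)$. We may thus treat those neurons as a constant known at level $s$. For live $l$, let $p_l$ be the conditional probability at level $s$ of the less likely value of the neuron, and put $I=\sum_lp_l\min\{1,c_l^2\}$. We claim that level $s/L^3$ has the required property.

On the event $\{I>L\}$, Proposition~\ref{prop:classical}(b) and \eqref{eq:conv} show that both $\kappa(Y,h)$ and $\kappa(Y,h')$ contribute $o(1)$ in expectation.

On $\{I\le L\}$, condition on level $s$. By \eqref{eq:flip} and the Gaussian tail estimate, the two copies disagree on neuron $l$ with probability $p_l'\le CL^{-3}(Lp_l+k^{-2})$. Hence $\sum_lp_l'\min\{1,c_l^2\}=O(1/L)$. With probability $1-o(1)$, no neuron with $|c_l|>1$ changes. The others contribute to $h-h'$ a centered variable of variance $O(1/L)$, by \eqref{eq:var} applied to the Gaussian vector formed by the shared increment and the two independent ones. Since $\kappa$ is bounded and Lipschitz, the claim follows.
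\end{proof}

\section{Proof of the Limit Theorem}
\label{sec:proof}

Put $D^\ast(R):=\sup_{\beta>0}(\Phi(\beta)-R)/\beta$. The Gibbs variational principle gives $D^\ast\le D_{\ID}$.

\subsection{Lower Bound}

We first convert the cost of an observation into a covering number. Auxiliary Gaussian variables are appended to each sample when needed; this does not affect the estimator.

\begin{lemma}
\label{lem:cover}
Fix $J\in\mathbb N$ and $\delta>0$, and let $Z$ have dimension $N\ge2k$. For every network $h$ and observation of cost at most $\iota$, one can realize $J$ copies $h_1,\dots,h_J$ as functions of $(S,Z)$ and an auxiliary Gaussian vector, preserving their joint law with $(S,Y,h)$. This can be done so that the class of all resulting functions $\frac1J\sum_a\kappa(Y,h_a)$ has an $L^1$ $\delta$-net of log-cardinality at most
\[
(N+1)\iota+O(Nk+k^2\log k).
\]
\end{lemma}

\begin{proof}
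Let $v_i$ be an orthonormal eigenbasis of $\Sigma=T^\top T$ on $E$, with eigenvalues $\lambda_i$. Round the vectors $C_0\sqrt{N/\lambda_i}\,v_i$ to integer vectors, independently in each coordinate and without bias. For a suitable absolute constant $C_0$, the error matrix has operator norm at most $C_0\sqrt N$ with positive probability \cite[Thm.~4.4.5]{Vershynin}. The span $V$ of the rounded vectors then satisfies $\mathrm{dist}(v,V)^2\le v^\top\Sigma v$ on $E$. If $W$ has rows $w_l$, this gives
\begin{equation}
\label{eq:dom}
W(I-\Pi_V)W^\top\preceq W\Sigma W^\top .
\end{equation}
The integers $j_i=\lceil\log\lambda_i^{-1/2}\rceil$ sum to at most $\iota+2k$, so there are at most $2^{\iota+O(k)}$ choices for them. Given $j_i$, the $i$th rounded vector has at most $(Ce^{j_i})^N$ values. Thus $V$ has at most $\exp((N+1)\iota+O(Nk))$ values.

By \eqref{eq:dom}, we can use auxiliary noise to split $W\Pi_VZ$ linearly into two independent Gaussian vectors, one of which, $m$, has the law of $WM$. Then $WZ-m$ is independent of $m$ and has covariance $W\Sigma W^\top$. Adding fresh noise with this covariance to $m$ produces the copies. For fixed $V$, they are threshold networks of size $k$ on a fixed space of dimension $O(k)$. This class has pseudo-dimension $O(k^2\log k)$ \cite{BH}. Since $\kappa(y,t)$ is Lipschitz in $\arctan t$, uniformly for $|y|\le1$, the covering bound in \cite[Thm.~18.4]{AB} completes the proof.
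\end{proof}

\begin{proposition}
\label{prop:lower}
Under \eqref{eq:regime}, $\mmse_{k,n}(Y|X)\ge D^\ast(R)-o_{\mathbb P}(1)$.
\end{proposition}

\begin{proof}
Fix $\beta>0$, $\gamma,\epsilon\in(0,1)$ and $J\in\mathbb N$. The parameter $\delta\le\epsilon$ is chosen below. Write $\mathbb P_n$ for the empirical average, and put
\[
K_h:=\gamma+\kappa(Y,h),\qquad \bar K_h:=\gamma+\frac1J\sum_{a=1}^J\kappa(Y,h_a),
\]
where the $h_a$ are copies of $h^\circ$ for the observation of Theorem~\ref{thm:coarse}, realized by Lemma~\ref{lem:cover}. Let $\Phi_\gamma$ be defined as $\Phi$, with $\gamma+Q\kappa$ in place of $Q\kappa$. Given $(S,Y,M)$, the copies and $h^\circ$ are i.i.d. Moreover, $Y$ is independent of $M$ given $S$. A variance bound gives the first estimate below, and Jensen's inequality with Theorem~\ref{thm:coarse} gives the second:
\begin{equation}
\label{eq:two}
\E\frac{K_h}{\bar K_h}\le1+\frac{C}{\gamma\sqrt J}+o(1),\qquad \E\log\bar K_h\le-\Phi_\gamma(\beta)+o(1).
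\end{equation}

By Lemma~\ref{lem:cover} and $k=o(d)$, the functions $\bar K_h$ have an $L^1$ $\delta$-net $\mathcal N_0$ of size $e^{o(n)}$. By Theorem~\ref{thm:fine} with $q$ close to $2$, the functions $K_h$ have an $L^1$ $\delta$-net $\mathcal N_1$ of size at most $e^{(R+\epsilon)n}$ for large $n$. Both nets may be taken with values in $[\gamma,2]$. Markov's inequality, Hoeffding's inequality and union bounds show that, with probability $1-o(1)$, all $g_0\in\mathcal N_0$ and $g_1\in\mathcal N_1$ satisfy
\begin{equation}
\label{eq:union}
\mathbb P_n\log\frac{g_1}{g_0}\le\log\E\frac{g_1}{g_0}+R+2\epsilon,\qquad \mathbb P_n\log g_0\le\E\log g_0+\epsilon .
\end{equation}

We next show that $\mathcal N_1$ is also a net on the sample. Choose a quantizer $[\cdot]$ with finitely many interval cells such that $|\kappa(y,[t])-\kappa(y,t)|\le\epsilon$ for $|y|\le1$. Consider the events
\[
\{|K_{[h]}-g_1|>2\epsilon\},\qquad h\in\mathcal H_k,\quad g_1\in\mathcal N_1,\quad\E|K_h-g_1|\le\delta .
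\]
With $\delta=\epsilon/N_0$, each has probability at most $1/N_0$. On $n'=(N_0+1)n$ points, Sauer's lemma bounds the number of their traces by
\[
|\mathcal N_1|\,\big(en'/(d+2)\big)^{k(d+2)}(Cn')^{k+1}\le e^{(3R+2)n}
\]
for each fixed $N_0$ and large $n$. Suppose that one of the events contains $\epsilon n$ sample points. With probability at least $1/2$, it contains at most $2n$ out of $N_0n$ fresh points, and hence at most $3n$ points in total. Permuting the $n'$ points at random bounds the probability of our supposition by $2e^{(3R+2)n}2^n(3/N_0)^{\epsilon n}$. This tends to zero for a large fixed $N_0$. Therefore, with probability $1-o(1)$, $\mathbb P_n|K_h-g_1|\le5\epsilon$ for all these pairs.

Combining this with \eqref{eq:two} and \eqref{eq:union}, we obtain, simultaneously for all $h$,
\[
\beta\,\mathbb P_n(Y-h)^2\ge-\mathbb P_n\log K_h\ge\Phi_\gamma(\beta)-R-C\gamma^{-2}(\epsilon+J^{-1/2})-o(1).
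\]
It remains to check that $\Phi_\gamma(\beta)\to\Phi(\beta)$ as $\gamma\to0$. A law $Q$ that does at least as well as the point mass at $0$ has $Q\kappa(y')\ge e^{-\beta}-\gamma$ for some $|y'|\le1$. Since $(y-t)^2\le2(y'-t)^2+8$, Jensen's inequality gives $Q\kappa(y)\ge e^{-8\beta}(Q\kappa(y'))^2$ for all $|y|\le1$. Hence $\Phi_\gamma(\beta)=\Phi(\beta)-O(\gamma)$.
\end{proof}

\subsection{Upper Bound}

A \emph{simple scheme} consists of finitely many disjoint bounded intervals. On each of them, $\beta_s\ge0$ is constant and $Q_s$ is a fixed law of the form $\mu+\sum_tc_tN_t$, with finitely many independent Poisson variables $N_t$. Elsewhere, $Q_s$ is the point mass at $0$ and $\beta_s=0$. Given $(S,Y)$, the variable $\hat Y$ has a density $\psi$ with respect to $Q_S$ that is proportional to $e^{-\beta_S(Y-\hat Y)^2}$. This density is bounded. Let $r$ and $\Delta$ be the rate and distortion of the scheme, as in \eqref{eq:D}.

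\begin{lemma}
\label{lem:simple}
For $R>0$, the infimum of $\Delta$ over simple schemes with $r<R$ equals both $D_{\ID}(R)$ and $D^\ast(R)$.
\end{lemma}

\begin{proof}
Call the infimum $g(R)$. Since $D^\ast\le D_{\ID}\le g$, it suffices to show that $g\le D^\ast$. Laws of the above form with rational parameters are weakly dense in $\ID$. Choose a nearly optimal one for each $s$, keep finitely many, and approximate the sets on which they are used by finite unions of intervals. As $r+\beta\Delta=-\E\log Q_S\kappa(Y)$ when $\beta_s=\beta$ on these intervals, we get $\inf(r+\beta\Delta)\le\Phi(\beta)$.

Since $S$ has a density, alternating two schemes on fine periodic stripes approximates any convex combination of their pairs $(r,\Delta)$. Hence $g$ is convex, and it is finite and non-increasing. If it has a subgradient $-1/\beta$ at $R$, then $R+\beta g(R)\le\inf(r+\beta\Delta)\le\Phi(\beta)$. If it has subgradient $0$, then $g(R)\le\Phi(\beta)/\beta$ for all $\beta$, and we let $\beta\to\infty$.
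\end{proof}

Together with Proposition~\ref{prop:lower} and Lemma~\ref{lem:simple}, the next result proves Theorem~\ref{thm:main}.

\begin{proposition}
Under \eqref{eq:regime}, every simple scheme with $r<R$ satisfies $\mmse_{k,n}(Y|X)\le\Delta+o_{\mathbb P}(1)$.
\end{proposition}

\begin{proof}
Index all Poisson variables of the scheme by $t$. Each has an interval $I_t$, a mean $\lambda_t>0$ and a coefficient $c_t$. Let $\mu(s)$ be the step function of shifts.

\emph{Step 1: allocation of rate.} Regard $N_t$ as the value at time $1$ of a Poisson process. Let $v_s(x)$ be the relative entropy of the law of $(N_t(x_t))_t$ tilted by $\psi$, with respect to its untilted law, averaged over $Y$ given $S=s$. Relative entropy with respect to a product law is a supermodular function of the set of coordinates. Hence
\begin{equation}
\label{eq:alloc}
v_s(x)\le\sum_t\big[v_s(1,\dots,1,x_t,0,\dots)-v_s(1,\dots,1,0,0,\dots)\big]\le\sum_tx_tr_t(s),
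\end{equation}
where $r_t(s)$ is the $t$th bracket at $x_t=1$. The second inequality holds because each bracket is convex in $x_t$, by supermodularity and exchangeability of increments. Let $\rho_t$ be the product of $r_t$ and the density of $S$. Then $\sum_t\int\rho_t=r$.

\emph{Step 2: the codebook.} Fix a small $\alpha>0$ and put $a=k^{-\alpha}$. Let $\mathcal U$ be a $k^{-1+3\alpha}$-separated subset of the unit ball of $\R^{d-k}$ with $\log|\mathcal U|\sim(1-3\alpha)d\log k$. Cut each $I_t$ into consecutive intervals $J_j$ with
\[
\int_{J_j}(\rho_t+\alpha)=\frac{\log|\mathcal U|}{n},
\]
allowing a smaller integral for the last one. Each $J_j$ has length $O(1/k)$ and inherits the values $c_j,\lambda_j$ of its index $t$. Since $r<R$, for small $\alpha$ the total number $m$ of intervals is at most $(1/2-c)k$.

Choose $b_j\in J_j$ and let $Z''$ be the last $d-k$ coordinates of $Z$. For $\omega\in\mathcal U^m$, define
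\[
U_j^\omega:=\one\big\{|S+aZ_j+a^2\omega_j\cdot Z''-b_j|\le\lambda_j|J_j|/2\big\},\qquad h_\omega:=\mu(S)+\sum_jc_jU_j^\omega .
\]
Each $h_\omega$ agrees almost surely with a member of $\mathcal H_k$.

We compare $U^\omega$ with an ideal vector $U$. Let $g_a$ be the $\mathcal N(0,a^2)$ density. Given $(S,Y)$, the $U_j$ are independent Poisson variables with means
\[
p_j(S):=\lambda_t\one_{I_t}(S)\,\frac{(g_a\ast\one_{J_j})(S)}{(g_a\ast\one_{I_t})(S)} .
\]
Thus $\mu(S)+\sum_jc_jU_j$ has conditional law $Q_S$. For two codewords, let $A=\{j:\omega_j=\omega_j'\}$, and obtain $U'$ from $U$ by resampling the coordinates outside $A$. We claim that, uniformly in the codewords,
\begin{equation}
\label{eq:tv}
d_{\rm TV}\big((S,Y,U^\omega,U^{\omega'}),(S,Y,U,U')\big)=o(1),\qquad\E h_\omega^4\le C .
\end{equation}
Indeed, outside an event of probability $O(ke^{-L^2/2})$, all $|\omega_j\cdot Z''|$ and $|\omega_j'\cdot Z''|$ are at most $L$. Given $(S,Y,Z'')$, different indices $j$ are independent. Each success probability is $O(1/(ka))$. Because $a^2L+1/k=o(a)$, these probabilities differ from $\lambda_j(g_a\ast\one_{J_j})(S)$ by $o(1)$ in total. The latter quantities differ from $p_j(S)$ by a total whose expectation is $o(1)$. For $j\notin A$, the two slabs can both be hit only if $a^2|(\omega_j-\omega_j')\cdot Z''|=O(1/k)$, an event of probability $O(a)$ that is independent of $S$. The expected number of such double hits is therefore $o(1)$. Poisson approximation now gives the first claim. The second follows because the conditional mean of $\sum_jU_j^\omega$ is bounded outside the exceptional event.

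\emph{Step 3: second moment.} View $\psi$ as a bounded function of $(S,Y,U)$. Let $\psi_A$ be obtained by integrating out the ideal coordinates outside $A$, and put $v(A)=\E[\psi_A\log\psi_A]$. Apply \eqref{eq:alloc} with $x_t=\sum p_j(s)/\lambda_t$, the sum being over the $j\in A$ of index $t$. Since $g_a\ast\rho_t\to\rho_t$ in $L^1$ and $g_a\ast\one_{I_t}\to1$ inside $I_t$, we get, uniformly in $A$,
\begin{equation}
\label{eq:vA}
v(A)\le\frac{|A|\log|\mathcal U|}{n}+o(1).
\end{equation}
Fix $\epsilon>0$ and use a superscript $\omega$ for evaluation at $U^\omega$. Let $\mathcal T_\omega$ be the event that
\[
\mathbb P_n(Y-h_\omega)^2\le\Delta+\epsilon\quad\text{and}\quad\mathbb P_n\log(\psi^\omega_A+\epsilon)\le v(A)+2\epsilon\ \text{ for all }A,
\]
and put $\Psi_\omega=\one_{\mathcal T_\omega}\prod_{i}\psi^\omega(X_i,Y_i)$. Tilt each sample by $\psi^\omega/\E\psi^\omega$. By \eqref{eq:tv}, the tilted means of the two averages are $\Delta+o(1)$ and at most $v(A)+\epsilon+o(1)$. Chebyshev's inequality, Hoeffding's inequality and $2^m=e^{o(n)}$ show that $\mathcal T_\omega$ has tilted probability $1-o(1)$. Hence $\E\Psi_\omega\ge e^{-o(n)}$.

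For a pair with agreement set $A$,
\[
\E\Psi_\omega\Psi_{\omega'}\le e^{n(v(A)+2\epsilon)}\Big(\E\frac{\psi^\omega\psi^{\omega'}}{\psi_A^\omega+\epsilon}\Big)^n\le|\mathcal U|^{|A|}e^{2\epsilon n+o(n)}.
\]
Here we used \eqref{eq:tv}, \eqref{eq:vA} and the fact that the ideal value of the inner expectation is $\E[\psi_A^2/(\psi_A+\epsilon)]\le1$. Given $\omega$ and $A$, there are at most $|\mathcal U|^{m-|A|}$ choices of $\omega'$. The second moment inequality for $\sum_\omega\Psi_\omega$ shows that $V:=\min_\omega\sum_i(Y_i-h_\omega(X_i))^2$ satisfies
\begin{equation}
\label{eq:second}
\mathbb P\big(V\le n(\Delta+\epsilon)\big)\ge e^{-2\epsilon n-o(n)} .
\end{equation}

\emph{Step 4: concentration.} Let $V_i$ be the minimum with sample $i$ omitted, attained at $\omega(i)$. Then $0\le V-V_i\le(Y_i-h_{\omega(i)}(X_i))^2$, and $\omega(i)$ is independent of sample $i$. By \eqref{eq:tv}, each increment of the Doob martingale of $V$ is a nonnegative variable with bounded conditional second moment, minus its conditional mean. Hence $\Var(V)\le Cn$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ also gives $\mathbb P(V\le\E V-un)\le e^{-cu^2n}$. Comparing with \eqref{eq:second}, we find that $\E V/n\le\Delta+\epsilon+C\sqrt\epsilon+o(1)$. Since $\epsilon$ is arbitrary, Chebyshev's inequality completes the proof.
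\end{proof}

\section{Summary and Final Remarks}
\label{sec:final}

We have identified the limit of the neural network estimator of the MMSE in the range where it overfits. An optimal network carries $d\log k$ nats per pair of neurons, and it can use them only through an infinitely divisible codebook. For a privacy auditor, the consequence is that the estimator loses at least a factor $e^{-2R}$. For a binary attribute, it certifies nothing in the limit once $R\ge\E[\pi\log(e/\pi)]$. These two negative conclusions hold for every sigmoidal activation.

The exact formula has the following limitations.
\begin{itemize}
\item It requires $d\ll n=O(d^2)$. Both halves of the proof use $k=o(d)$, and fixed dimension remains open.
\item The upper bound places slabs along a single informative coordinate. With several such coordinates, it is unclear which families $(Q_s)$ a network can realize at full rate.
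\item The lower bound concerns threshold neurons and a linear output. It does not cover smooth activations, or the second estimator of \cite{DKS}, which applies a hyperbolic tangent to the output.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

Put $F_j=e^{\mathrm i\theta f_j}$ and assume that $s\le L^{-3}$. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$; it remains so after multiplication by a fixed power of $k$. We first show that the fluctuations of one block cannot concentrate near a hyperplane of another.

\begin{lemma}
\label{lem:transverse}
Let $\xi'$ be a copy of $\xi$ at level $s$, let $l'\notin G_j$, and let $w\ge s$. Up to a negligible term,
\[
\E\big[|F_j(\xi)-F_j(\xi')|^2\,\one\{|u_{l'}\cdot\xi-t_{l'}|\le w\}\big]\le CL^{12}w\;\E|F_j(\xi)-F_j(\xi')|^2 .
\]
\end{lemma}

\begin{proof}
Discard the neurons with $|t_l|>L$, at negligible cost, and orient the block so that its diameter is at most $L^{-3}$. Let $u$ be one of its vectors and put $x=u\cdot(\xi+\xi')/2$. Then $x$ is independent of $\Omega=(\xi-xu,\xi'-xu)$. Given $\Omega$, the difference $f_j(\xi)-f_j(\xi')$ is a step function of $x$. It has jumps $c_l$ at
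\[
\frac{t_l-u_l\cdot(\xi-xu)}{u_l\cdot u},
\]
and jumps $-c_l$ at the corresponding points for $\xi'$. Denote these at most $4L$ points by $\sigma_i$. They are jointly Gaussian, with means bounded by $2L$ and standard deviations $O(L^{-3})$. Put $d_{ii'}^2=\E(\sigma_i-\sigma_{i'})^2$.

Let $\mathcal B$ be the event that every $\sigma_i$ is within $L$ standard deviations of its mean and that $|\sigma_i-\sigma_{i'}|\le Ld_{ii'}$ for all pairs. Its complement has negligible probability. Let $\mathcal B_0\subset\mathcal B$ be the event that, in addition, $|\sigma_i-\sigma_{i'}|\ge L^{-3}d_{ii'}$ for all pairs. A union bound gives $\mathbb P(\mathcal B_0)\ge1/2$.

Let $m_{ii'}(\Omega)$ be the conditional probability that $x$ lies between $\sigma_i$ and $\sigma_{i'}$. The average density of $x$ on this interval varies by a bounded factor over $\mathcal B$. Thus $m_{ii'}(\Omega)\le CL^4m_{ii'}(\Omega_0)$ for $\Omega\in\mathcal B$ and $\Omega_0\in\mathcal B_0$. Order the points as they occur for $\Omega_0$, and let $z_i$ be the partial sums of the jumps. For every $\Omega$,
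\[
f_j(\xi)-f_j(\xi')=\sum_iz_i\big(\one\{x>\sigma_i\}-\one\{x>\sigma_{i+1}\}\big).
\]
The function $z\mapsto|e^{\mathrm i\theta z}-1|$ is even and subadditive. Hence $\mathcal E(\Omega):=\E[|F_j(\xi)-F_j(\xi')|^2\,|\,\Omega]$ satisfies
\[
\mathcal E(\Omega)\le4L\sum_i|e^{\mathrm i\theta z_i}-1|^2m_{i,i+1}(\Omega)\le CL^5\mathcal E(\Omega_0),\qquad\Omega\in\mathcal B.
\]
Averaging over $\Omega_0$ gives $\sup_{\mathcal B}\mathcal E\le CL^5\E\mathcal E$.

If $\Omega\in\mathcal B$ and $F_j(\xi)\ne F_j(\xi')$, then $|u_l\cdot\xi-t_l|\le CLs$ for some $l\in G_j$. Suppose also that $|u_{l'}\cdot\xi-t_{l'}|\le w$, and put $v=u_{l'}-\frac{u_{l'}\cdot u}{u_l\cdot u}u_l$. Then $v\cdot\xi$ lies in a fixed interval of length $CLw$. Since $v\perp u$, this is an event determined by $\Omega$. Since $|v|\ge L^{-5}/2$, it has probability at most $CL^6w$. Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
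Let $\chi_j(\tau)=\E[F_j|B_\tau]$ and write $\mathrm d\chi_j=a_j\cdot\mathrm dB$. The vector $a_j$ lies in the complexified range of $\Pi_j$ and is a function of $\tau$ and $\Pi_jB_\tau$. All time integrals below are over $[1-s^2,1]$. Put
\[
\Lambda(s):=\sum_j\E\big(1-|\chi_j(1-s^2)|^2\big)=\sum_j\int\E|a_j|^2\,\mathrm d\tau .
\]
By It\^o's formula for $\prod_j\chi_j$, the error $\mathrm{Err}(s)$ in the statement is at most $\int\E|H|\,\mathrm d\tau$, where
\[
H:=\sum_{j\ne j'}(a_j\cdot a_{j'})\prod_{i\ne j,j'}\chi_i .
\]

\emph{Localization.} Call $j$ \emph{active} if $B_{1-s}$ is within $L\sqrt s$ of a hyperplane of $G_j$. Let $\tilde a_j=a_j$ if $j$ is active and $B_\tau$ is within $Ls$ of a hyperplane of $G_j$, and let $\tilde a_j=0$ otherwise. An inactive block has negligible conditional variance given $B_{1-s}$. Also, if $B_\tau$ is farther than $Ls$ from all hyperplanes of $G_j$, Gaussian integration by parts gives
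\[
|a_j|^2\le\frac{CL}{1-\tau}\exp\Big(-\frac{L^2s^2}{2(1-\tau)}\Big).
\]
Hence $\int\E|a_j-\tilde a_j|^2\,\mathrm d\tau$ is negligible, and we may replace $a_j$ by $\tilde a_j$ in $H$.

\emph{The quadratic form.} Let $\Gamma$ act on the direct sum of the ranges of the active $\Pi_j$, with blocks $\Pi_j\Pi_{j'}$ for $j\ne j'$ and zero diagonal blocks. Admissibility gives $\|\Gamma\|\le L^4$. Put
\[
\gamma_j^2:=\sum_{j'\ne j\ \text{active}}\mathrm{tr}(\Pi_j\Pi_{j'}).
\]
Let $\mathcal J=\{j:|\chi_j|<1/2\}$. Put $b_j=\tilde a_j/\chi_j$ for $j\notin\mathcal J$ and $b_j=0$ for $j\in\mathcal J$. The terms of $H$ with at least one index outside $\mathcal J$ contribute at most $2|\tilde a||\Gamma b|$. In the other terms, the product of the $\chi_i$ is at most $2^{2-|\mathcal J|}$ in modulus. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:H}
|H|\le2|\tilde a|\,|\Gamma b|+2|\tilde a|\Big(\sum_j\gamma_j^2|\tilde a_j|^2\Big)^{1/2}.
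\end{equation}
Let $\E'$ denote expectation given $B_{1-s}$, which fixes $\Gamma$. Each $b_j$ is then a function of $\Pi_jB_\tau$ that vanishes outside an event of probability $CL^2\sqrt s$. Thus $|\E'b_j|^2\le CL^2\sqrt s\,\E'|b_j|^2$. By \eqref{eq:var}, the conditional covariance of $b$ is at most $L^4$ times its block diagonal. Therefore
\begin{equation}
\label{eq:Gb}
\E'|\Gamma b|^2\le\sum_j\big(L^4\gamma_j^2+CL^{10}\sqrt s\big)\,\E'|b_j|^2 .
\end{equation}
Next, It\^o's isometry gives
\[
\int\E\big[\one\{j'\text{ active}\}|a_j|^2\big]\,\mathrm d\tau=\tfrac12\E\big[\one\{j'\text{ active}\}|F_j(\xi)-F_j(\xi')|^2\big].
\]
If $j'$ is active then, except with negligible probability, $\xi$ is within $2L\sqrt s$ of a hyperplane of $G_{j'}$. Lemma~\ref{lem:transverse} and $\sum_{j'}\mathrm{tr}(\Pi_j\Pi_{j'})\le2L^5$ bound $\sum_j\int\E[\gamma_j^2|a_j|^2]\,\mathrm d\tau$ by $CL^{19}\sqrt s\,\Lambda(s)$ plus a negligible term. With \eqref{eq:H}, \eqref{eq:Gb} and the Cauchy--Schwarz inequality, we obtain
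\begin{equation}
\label{eq:err}
\mathrm{Err}(s)\le L^{12}s^{1/4}\Lambda(s)+1/k .
\end{equation}

\emph{Removing the dependence on $\Lambda$.} Take $A_0=72$. If $\Lambda(s)\le L^5$, then \eqref{eq:err} proves the lemma. Otherwise, since $\Lambda$ is continuous and $\Lambda(0+)=0$, choose $s'<s$ with $\Lambda(s')=L^5$. At both levels, \eqref{eq:var} bounds the variance of $\sum_j(1-|\chi_j|^2)$ by $L^4$ times its mean. This sum therefore exceeds $L^5/2$ with probability at least $1-4/L$, and $\E\prod_j|\chi_j|\le C/L$. By \eqref{eq:err} at level $s'$, we get $\E|\E_{s'}\prod_jF_j|\le C/L$. Jensen's inequality gives the same bound at level $s$. Both terms in the statement are thus $O(1/L)$ in $L^1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pin}}
\label{app:pin}

Let $E_0=\mathrm{span}(w_l)$ and $E=E_0\oplus\R^k$. Start with $r_l=(w_l,k^{-2}e_l)$, and always write $u_l=r_l/|r_l|$. A \emph{step} in the direction of a unit vector $v\in E_0$ applies $I-(1-2^{-1/2})vv^\top$ to all $r_l$, at cost $\frac12\log2$. For a set $A$ of indices, let $\Pi_A$ project onto the current span of $(r_l)_{l\in A}$. A step multiplies the Gram determinant of these vectors by $1-|\Pi_Av|^2/2$. Their $\R^k$ components never change, so this determinant stays in $[k^{-4|A|},2^{|A|}]$. Run the following procedure.
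\begin{enumerate}
\item While some unit $v\in E_0$ has $\sum_l(u_l\cdot v)^2>L$, take a step in that direction.
\item \emph{Refresh} every $l$ that has never been refreshed, or for which $|r_l|^2$ is less than $0.9$ times its value at the last refresh. To do so, set $A_l=\{l':|u_l\cdot u_{l'}|\ge1/2\}$.
\item If some unit $v\in E_0$ has $\sum_l|\Pi_{A_l}v|^2>L^3$, take a step in that direction and return to 1). Otherwise stop.
\end{enumerate}
Each step in 1) lowers $\sum_l\log|r_l|^2$ by at least $L/2$, so there are $O(k)$ of them. After 1), the Gram matrix of the $u_l$ has norm at most $L+1$, and hence each new set has $|A_l|\le4(L+1)$. Each index is refreshed $O(L)$ times. Each set so created can lose at most $O(L^2)$ in log-determinant. A step in 3) lowers the sum of the current log-determinants by at least $L^3/2$, so there are also $O(k)$ of these. The total cost is $O(k)$.

At termination, join $l$ and $l'$ if $|u_l\pm u_{l'}|<L^{-5}$ for some sign, and take the connected components as blocks. A connected set of $\lfloor2L\rfloor$ vectors would contradict the bound $L+1$ on the Gram matrix. This gives (i) and (ii).

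For a block $G$, let $l$ be its most recently refreshed member, and let $\bar r$ denote the vectors at that refresh. Every $l'\in G$ has $|r_{l'}|^2\ge0.9|\bar r_{l'}|^2$. The Gram matrix of $\bar r$ minus that of $r$ is positive semidefinite, and $|u_l\cdot u_{l'}|\ge0.9$. Therefore
\[
|\bar r_l\cdot\bar r_{l'}|\ge|r_l\cdot r_{l'}|-0.1|\bar r_l||\bar r_{l'}|\ge0.71|\bar r_l||\bar r_{l'}|,
\]
which shows that $G\subset A_l$. Hence $\sum_j|\Pi_jv|^2\le L^3|v|^2$ for $v\in E_0$. For $v\in\R^k$ the same sum is at most $|v|^2$, because different blocks use disjoint coordinates. Thus $\sum_j\Pi_j\preceq2(L^3+1)I$, which gives (iii).\hfill$\square$

\section{Proof of Lemma~\ref{lem:atoms}}
\label{app:atoms}

Assume that $A>0$, and pass to subsequences when needed. Let $v_m$ and $\nu_m$ be the Gaussian variance and L\'evy measure of $Q_m$. By Proposition~\ref{prop:classical}(b), $v_m/\epsilon_m^2+\int\min\{1,x^2/\epsilon_m^2\}\,\mathrm d\nu_m$ is bounded. The pigeonhole principle gives scales $\epsilon_m\le\delta_m\ll\rho_m\ll\delta_m'\ll1$ with $\nu_m(\delta_m<|x|\le\delta_m')\to0$. The Gaussian part and the jumps of size at most $\delta_m$ have total variance $O(\delta_m^2)$.

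We may therefore translate and enlarge the intervals to length $\rho_m$, and assume that $Q_m$ is compound Poisson, with rate tending to some $\lambda<\infty$ and all jumps larger than $\delta_m'$ in absolute value. This can only increase the limiting masses.

It suffices to show that
\begin{equation}
\label{eq:alt}
A^2+B^2\le1/e\qquad\text{or}\qquad(1-\pi)A+B\le e^{-\pi}.
\end{equation}
In the second case, the weighted AM--GM inequality gives $A^{1-\pi}(B/\pi)^\pi\le e^{-\pi}$. In the first, it gives $(A^{1-\pi}B^\pi)^2\le e^{-1}(1-\pi)^{1-\pi}\pi^\pi$. This is at most $(e^{-\pi}\pi^\pi)^2$, because $\pi\log\pi-(1-\pi)\log(1-\pi)-2\pi+1$ is decreasing and vanishes at $\pi=1/2$.

Suppose that $\lambda\ge3/4$, and let $\theta\sim\mathcal N(0,1/(\rho_m\delta_m'))$. Considering two independent draws from $Q_m$ shows that $A^2+B^2\le\limsup\E|\hat Q_m(\theta)|^2$, where $\hat Q_m$ is the characteristic function. Uniformly over the jumps $x$, the phase $e^{\mathrm i\theta x}$ is asymptotically uniform on the circle. Jensen's inequality over the jump law then gives
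\[
A^2+B^2\le e^{-2\lambda}I_0(2\lambda)\le e^{-3/2}I_0(3/2)<1/e,
\]
where $I_0$ is the modified Bessel function and $I_0(3/2)<1.647<\sqrt e$.

Suppose now that $\lambda<3/4$, so that the origin has mass greater than $0.47$. If neither interval contains the origin, then $A^2+B^2\le0.53^2<1/e$. Otherwise, let $J_0$ be the interval that contains it and $J_1$ the other one. Let $y$ be the limiting rate of jumps outside $J_1$. A single such jump lands in neither interval, and neither do two or more jumps that all lie in $J_1$. Hence, for $u\in[0,1]$,
\[
\lim_m\big[(1-u)Q_m(J_0)+Q_m(J_1)\big]\le e^{-\lambda}(1-u+\lambda)+\zeta,\qquad\zeta:=1-e^{-y}-2ye^{-\lambda}.
\]
The first term on the right is always at most $e^{-u}$. If $\lambda\le\log2$, then $\zeta\le0$. Otherwise, maximizing over $y$ gives $\zeta\le(1-2e^{-\lambda})^2<0.004$, while for $u\le1/2$ the first term is at most $(1-u+\log2)/2\le e^{-u}-0.009$. Taking $u=1$ shows that $J_0$ has the larger mass. Taking $u=\pi$ then gives the second alternative in \eqref{eq:alt}.\hfill$\square$

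\end{document}
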